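# Missing Data Stabilize the Trimmed Mean of Functional Data: Exact Worst-Case Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang (2024) extended the depth-based trimmed mean of Fraiman and Muniz (2001) to partially observed curves. We ask how its accuracy depends on the proportion of each curve that is missing. Over the bounded processes satisfying the hypotheses of those papers, the worst-case error becomes smaller in order as more is missing. For the centered windows of Wang's simulations, with $n$ curves and missing proportion $h\le 1/4$, we prove that this error has exact order
$$\min\{\sqrt x,\ x\log(e/x)+1/\log n\},\qquad x=\min\{1,1/(h\sqrt n)\},$$
and that no estimator of the population trimmed mean does better. Uniform consistency therefore holds if and only if $h\sqrt n\to\infty$. The trimmed mean has the same worst-case error over symmetric processes, whose center does not depend on $h$. For one fixed process it is inconsistent with complete curves and strongly consistent for every $h>0$. For general observation mechanisms, one endpoint with a square-integrable conditional density gives the rate $n^{-1/4}$, which cannot be improved.

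**Keywords:** Trimmed mean; Partially observed functional data; Functional depth; Minimax rate; Anti-concentration

## 1 Introduction

### 1.1 Background and Literature Review

A trimmed mean ranks the observations, discards a proportion $\alpha$ of them and averages the rest. For real data it converges at rate $n^{-1/2}$, even when its limit law is not normal (Stigler, 1973). For vectors the ranking comes from a depth function, and limit theorems are due to Zuo (2006), Massé (2009) and Cholaquidis et al. (2025). The consistency theorem in the last paper assumes that the depth of an observation has no atom at the trimming threshold.

For curves, Fraiman and Muniz (2001) integrated a univariate depth over time. They studied the resulting trimmed mean under a Lipschitz condition H1 and an occupation-time condition H2. Some functional depths degenerate (Kuelbs and Zinn, 2013), but integrated depths are themselves well behaved. Their sample versions are uniformly consistent (Nagy et al., 2016) and converge at rate $n^{-1/2}$ (Nagy and Ferraty, 2019). These results do not give a rate for the trimmed mean, because they do not limit the number of curves whose depths nearly tie at the threshold.

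For partially observed curves, root-$n$ theory is available for the ordinary mean (Kraus, 2019) and for pointwise M-estimators (Park, Chen and Simpson, 2022). Elías et al. (2023) introduced the Partially Observed Integrated Functional Depth (POIFD). Wang (2024) defined the corresponding trimmed mean, stated its strong consistency under H1 and H2, and simulated it at two observation proportions. We know of no published worst-case rate for this estimator, with complete or incomplete curves.

We determine how the worst-case error depends on the observation proportion. With complete curves, H1 and H2 allow a positive fraction of the depths to tie, and sampling noise then decides which curves are kept. A random endpoint separates the depths. Our main observation is that H1 and H2 bound the expected number of times a path crosses a quantile curve. This gives an anti-concentration inequality for POIFD, and we show that it leads to the exact rate.

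### 1.2 Organization of the Paper

Section 2 fixes the notation for depth. Section 3 defines the trimmed mean and states three theorems. Section 4 constructs the processes that attain the worst case. The proofs are in the appendix.

## 2 Functional Data Depth

### 2.1 Data Depth

For a distribution function $F$ on $\mathbb R$, let $d(y,F)$ be either Tukey's depth $\min\{F(y),1-F(y^-)\}$ or the simplicial depth $2F(y)(1-F(y^-))$. Both are bounded and satisfy $|d(y,F)-d(y,F')|\le4\|F-F'\|_\infty$. For continuous $F$ we have $d(y,F)=\psi(F(y))$, where
$$\psi(u)=\min\{u,1-u\}\quad\text{or}\quad\psi(u)=2u(1-u).$$

### 2.2 Partially Observed Integrated Functional Depth

#### 2.2.1 Basic Setting

Let $X$ be a process on $[0,1]$ with law $P$ and marginal distribution functions $F_t$. It is observed on an independent random set $\mathcal O$ with law $Q$. The sample comes from $n$ independent copies $(X_i,\mathcal O_i)$. Write $q(t)=\mathbb P(t\in\mathcal O)$, and let $\lambda$ be Lebesgue measure.

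We assume that, for constants $m$, $B$ and $\ell>0$, the set $\mathcal O$ is a union of at most $m$ closed intervals, $\lambda(\mathcal O)\ge\ell$, and $\int_0^1q(t)^{-1/2}dt\le B$.

**Definition 1** (Centered windows). For $0\le h\le1/4$, let $Q_h$ be the law of $\mathcal O=[a,b]$, where $a$ and $b$ are independent and uniform on $[0,h]$ and $[1-h,1]$.

This is the centered design of Wang (2024, Section 4.1) with observation proportion $1-h$, and $Q_0$ is complete observation. Every $Q_h$ satisfies our assumptions with $m=1$, $\ell=1/2$ and $B=2$.

#### 2.2.2 Population Form

Fix a Lipschitz function $\phi:[0,1]\to[\phi_0,\phi_1]$ with $\phi_0>0$. The POIFD of $(X,\mathcal O)$ is
$$D=\frac{\int_{\mathcal O}d(X(t),F_t)\,\phi(q(t))\,dt}{\int_{\mathcal O}\phi(q(t))\,dt}.$$
We write $D_i$ for the POIFD of $(X_i,\mathcal O_i)$.

#### 2.2.3 Sample Form

Let $q_n(t)$ be the fraction of curves observed at $t$, and let $F_{n,t}$ be the empirical distribution function of their values. Substituting these for $q(t)$ and $F_t$ in $D_i$ gives the sample depth $\hat D_i$.

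## 3 The Trimmed Mean and Its Worst-Case Error

### 3.1 Definition

Fix $\alpha\in(0,1)$. Let $\mathcal K$ index the $n-\lfloor n\alpha\rfloor$ largest sample depths, with ties broken in any way. With the convention $0/0=0$, the trimmed mean is
$$\hat\mu_n(t)=\frac{\sum_{i\in\mathcal K}\mathbf 1\{t\in\mathcal O_i\}X_i(t)}{\sum_{i\in\mathcal K}\mathbf 1\{t\in\mathcal O_i\}}.$$

Let $\beta=\inf\{s:\mathbb P(D\le s)\ge\alpha\}$. Put $J(s)=0$ for $s<\beta$ and $J(s)=1$ for $s>\beta$, and choose $J(\beta)\in[0,1]$ so that $EJ(D)=1-\alpha$. The retained coverage and the population trimmed mean are
$$r(t)=E[J(D)\mathbf 1\{t\in\mathcal O\}],\qquad \mu(t)=\frac{E[J(D)\mathbf 1\{t\in\mathcal O\}X(t)]}{r(t)}.$$
This is Wang's definition whenever $\mathbb P(D=\beta)=0$.

Since $\mu(t)$ has no meaning where no retained curve is observed, we measure error by
$$\|f\|_r=\sup_t r(t)|f(t)|.$$
Under $Q_h$ we have $r=1-\alpha$ on $[h,1-h]$, so this controls the ordinary uniform error there.

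### 3.2 Rate Results

Fix $A\ge1$ and $L\ge5$. Let $\mathcal P$ be the set of laws satisfying the following conditions.

**H0.** $|X(t)|\le1$ for all $t$.

**H1.** The paths of $X$ are $A$-Lipschitz.

**H2.** For every $A$-Lipschitz function $u$ and every $\varepsilon>0$,
$$E\,\lambda\{t:u(t)\le X(t)\le u(t)+\varepsilon\}\le L\varepsilon.$$

H1 and H2 are the hypotheses of Fraiman and Muniz (2001) and Wang (2024). They put no upper limit on the spread of $X$, so we add H0 to fix a scale.

The worst-case risk of the trimmed mean and the minimax risk are
$$R_n(Q)=\sup_{P\in\mathcal P}E\|\hat\mu_n-\mu\|_r,\qquad R_n^*(Q)=\inf_{\tilde\mu}\sup_{P\in\mathcal P}E\|\tilde\mu-\mu\|_r.$$
The infimum is over all estimators, and these may use knowledge of $Q$. The positive constants $c,C,n_0$ depend only on $\alpha,A,L,\phi,m,\ell,B$. They never depend on $n$, $h$ or $P$. Throughout, $n\ge n_0$ and $\delta=n^{-1/2}$.

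#### 3.2.1 The Case of a General Observation Mechanism

**Theorem 1.**

(i) *Every mechanism satisfies $R_n^*(Q)\ge c\,n^{-1/4}$.*

(ii) *Suppose that $b=\max\mathcal O$ has a conditional density $g_b$ given all the other endpoints of $\mathcal O$, and that $G=E\|g_b\|_{L^2[0,1]}<\infty$. Then*
$$R_n(Q)\le C\,G\,n^{-1/4}.$$
*Moreover, for every $P\in\mathcal P$ we have $\mathbb P(D=\beta)=0$ and $\|\hat\mu_n-\mu\|_r\to0$ almost surely.*

(iii) *If $\phi\equiv1$ and $\mathcal O=[a,a+\ell]$ has fixed length, then $R_n^*(Q)\ge c$, whatever the law of $a$.*

Thus one freely varying endpoint already gives the best possible rate. Randomly shifting a window of fixed length does not even give uniform consistency.

#### 3.2.2 The Case of Centered Windows

Put $x=\min\{1,1/(h\sqrt n)\}$, with $x=1$ when $h=0$, and
$$\rho_{n,h}=\min\Big\{\sqrt x,\ \ x\log\frac ex+\frac1{\log n}\Big\}.$$

**Theorem 2.** *For all $0\le h\le1/4$,*
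$$c\,\rho_{n,h}\le R_n^*(Q_h)\le R_n(Q_h)\le C\,\rho_{n,h}.$$
*In particular, $R_n(Q_{h_n})\to0$ if and only if $h_n\sqrt n\to\infty$.*

The rate has four regimes.

| Size of $h\sqrt n$ | Order of the worst-case error |
|---|---|
| at most $1$ | $1$ |
| from $1$ to $\log n\,\log\log n$ | $\log(eh\sqrt n)/(h\sqrt n)$ |
| from $\log n\,\log\log n$ to $\log^2n$ | $1/\log n$ |
| at least $\log^2n$ | $n^{-1/4}h^{-1/2}$ |

#### 3.2.3 The Case of Symmetric Processes

The target $\mu$ generally changes with $h$, but this is not the reason for Theorem 2. Let $\mathcal P_{\rm sym}$ contain the laws in $\mathcal P$ for which $X-g$ and $g-X$ have the same distribution for some function $g$. Reflection about $g$ preserves depth. Hence $\mu=g$ wherever $r>0$, for every mechanism.

**Theorem 3.**

(i) *For all $0\le h\le1/4$,*
$$c\,\rho_{n,h}\le\sup_{P\in\mathcal P_{\rm sym}}E\,|\hat\mu_n(\tfrac12)-g(\tfrac12)|\le C\,\rho_{n,h}.$$

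(ii) *There is a fixed $P\in\mathcal P_{\rm sym}$ with center $0$ such that, under complete observation,*
$$\mathbb P(\hat\mu_n(\tfrac12)\ge c)\ge c\quad\text{and}\quad\mathbb P(\hat\mu_n(\tfrac12)\le-c)\ge c\qquad\text{for all }n\ge n_0.$$
*For the same $P$, $\|\hat\mu_n\|_r\to0$ almost surely under every $Q_h$ with $h>0$.*

The inconsistency in (ii) also occurs if one keeps the curves with $\hat D_i\ge\beta$. Theorem 3 of Wang (2024) therefore needs the hypothesis $\mathbb P(D=\beta)=0$, which the last step of its proof uses implicitly. Theorem 1(ii) shows that a free endpoint supplies this hypothesis.

These are worst-case statements, and they do not say that deleting data helps for every process. Theorem 3 also concerns the trimmed mean specifically, since the ordinary mean estimates $g(\frac12)$ at rate $n^{-1/2}$ on $\mathcal P_{\rm sym}$.

## 4 Least Favorable Models

### 4.1 Model Setup

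Let $\eta_0\le\min\{\alpha,1-\alpha\}/2$ be a sufficiently small constant. For $0<\eta\le\eta_0$ and $z\in[\alpha-\eta,\alpha]$, put $I=[z,z+\eta]$. Choose Lipschitz functions $\tau:[0,1]\to\mathbb R$ and $\gamma:[0,1]\to(0,1/4]$ such that
$$|\gamma'|+2\gamma|\tau'|\le1\ \text{ a.e.},\qquad\int_0^1\frac{\eta}{\gamma(t)}\,dt\le1.\tag{4.1}$$

Let $\Lambda(s)=2\operatorname{dist}(s,\mathbb Z)$, and define a rank process $W$ as follows.

- With probability $1-\eta$ the path is *static*: $W$ is constant in time and uniform on $[0,1]\setminus I$.
- With probability $\eta$ it is *moving*: $W_t=z+\eta\Lambda(\Theta+\tau(t))$, where $\Theta$ is uniform on $[0,1]$.

Each $W_t$ is uniform on $[0,1]$. Let $S$ be an independent sign with $\mathbb P(S=1)=\frac12+\theta$. We denote by $P_\theta$ the law of $X=SY$, where
$$Y(t)=1-\tfrac14\lambda([0,W_t]\setminus I)-\frac{\gamma(t)}{\eta}\lambda([0,W_t]\cap I)\in[\tfrac12,1].$$
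By (4.1) the paths are $1$-Lipschitz. The density of $X(t)$ is at most $4+\eta/\gamma(t)$, so H2 holds with $L=5$. Hence $P_\theta\in\mathcal P$.

Since $Y(t)$ is strictly decreasing in $W_t$, the depth of a curve with sign $\pm1$ is
$$D^\pm=\frac{\int_{\mathcal O}\psi\big((\frac12\pm\theta)W_t\big)\phi(q(t))\,dt}{\int_{\mathcal O}\phi(q(t))\,dt}.$$
Write $D^0$ for the common value at $\theta=0$. Put $\Psi(v)=\psi(v/2)$, and let $\beta_0$ be the average of $\Psi$ over $I$.

**Definition 2** (Tie mass). The model $(\eta,\gamma,\tau)$ has *tie mass at least* $\pi$ if, for a constant $C_1$ and every $z\in[\alpha-\eta,\alpha]$,
$$\mathbb P(W\text{ is moving},\ |D^0-\beta_0|\le C_1\delta)\ge\pi.$$

### 4.2 Models and Analysis

Let $\Phi(t)=\int_0^t\phi(q(s))\,ds$ and $\bar h=\max\{h,\delta\}$, so that $x=\delta/\bar h$. We use four models.

**Model 1** (any mechanism). Take $\eta=\gamma=\eta_0\sqrt\delta$ and $\tau=\Phi/(2\phi_1\eta)$.

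**Model 2** (windows of fixed length). Take $\eta=\gamma=\eta_0$ and $\tau(t)=t/\ell$.

**Model 3** (centered windows, fast motion near the ends). Take
$$\eta=\eta_0\min\{\sqrt x,1/\log n\},\qquad \gamma(t)=4\eta\bar h+\tfrac14\big(\min\{t,1-t\}-\bar h\big)_+.$$
Let $\tau'=1/(1-2h)$ on $(h,1-h)$ and $\tau'=1/(16\eta\bar h)$ elsewhere.

**Model 4** (centered windows, one slow oscillation). Take $\eta=\gamma=\eta_0$ and
$$\tau=\Phi\big/\big(\Phi(1-h/2)-\Phi(h/2)\big).$$

In each model the oscillation averages out over the window, so many moving curves nearly tie in depth. An imbalance $\theta$ of order $n^{-1/2}$ cannot be detected reliably from the sample. It nevertheless decides whether the upper or the lower tied curves are kept. Lemmas 6 and 7 show that the resulting error is at least a constant times the tie mass.

## A Proof of the Rate Results

We use three standard facts.

**(F1)** The expected uniform error of an empirical distribution function based on $k$ observations is at most $Ck^{-1/2}$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

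**(F2)** For a uniformly bounded class with $L^2$ bracketing numbers polynomial in $1/\varepsilon$, the uniform deviation of sample means from their expectations has mean at most $C\delta$ and tends to zero almost surely (van der Vaart, 1998, Theorem 19.4 and Corollary 19.35).

**(F3)** Probability densities $p,p'$ satisfy Le Cam's inequality $\int\min\{p,p'\}\ge\frac12(\int\sqrt{pp'})^2$ (Tsybakov, 2009, Lemma 2.3).

### A.1 Proof of Theorem 1

The first lemma is a quantitative form of the comparison of indicators used by Fraiman and Muniz (2001) and Wang (2024).

**Lemma 1.** *Let $P\in\mathcal P$ and $\Delta=\max_i|\hat D_i-D_i|$. Then $E\Delta\le C\delta$. Suppose in addition that $\mathbb P(|D-\beta|\le\varepsilon)\le\kappa(\varepsilon)$ for all $\varepsilon\ge0$, where $\kappa$ is continuous, concave and nondecreasing with $\kappa(0)=0$. Then*
$$E\|\hat\mu_n-\mu\|_r\le C(\delta+\kappa(\delta)),\qquad\|\hat\mu_n-\mu\|_r\to0\ \text{ a.s.}$$

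**Proof.** Put $d_i=d(X_i(t),F_t)$ and $\hat d_i=d(X_i(t),F_{n,t})$. Since $\int_{\mathcal O_i}(\hat d_i-\hat D_i)\phi(q_n)=0$,
$$(\hat D_i-D_i)\int_{\mathcal O_i}\phi(q)=\int_{\mathcal O_i}(\hat d_i-d_i)\phi(q)+\int_{\mathcal O_i}(\hat d_i-\hat D_i)\big(\phi(q_n)-\phi(q)\big).$$
Hence $\Delta\le C\int_0^1(e_n+|q_n-q|)\,dt$, where $e_n(t)=\|F_{n,t}-F_t\|_\infty$, and $e_n(t)=1$ if no curve is observed at $t$. Conditioning on the windows and using (F1),
$$Ee_n(t)\le CE(1+nq_n(t))^{-1/2}\le C(nq(t))^{-1/2}.$$
Thus $E\Delta\le C\delta$. For almost every $t$ the integrand tends to zero almost surely. Fubini's theorem and dominated convergence give $\Delta\to0$ almost surely.

Let $\mathcal K^*=\{i:D_i\ge\beta\}$. Since $\kappa(0)=0$, its size is binomial with parameters $n$ and $1-\alpha$. If $i\in\mathcal K\setminus\mathcal K^*$ and $j\in\mathcal K^*\setminus\mathcal K$, then $D_i<\beta\le D_j\le D_i+2\Delta$. So either the two sets are nested, or every index in their symmetric difference has $|D_i-\beta|\le2\Delta$. It follows that
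$$\frac{|\mathcal K\triangle\mathcal K^*|}{n}\le\frac{\big||\mathcal K|-|\mathcal K^*|\big|}{n}+\kappa(2\Delta)+2\|F_{D,n}-F_D\|_\infty,$$
where $F_{D,n}$ and $F_D$ are the empirical and true distribution functions of the $D_i$. The right side tends to zero almost surely. By Jensen's inequality its mean is at most $C(\delta+\kappa(\delta))$.

Let $\hat\nu$ and $\hat r$ be the numerator and denominator of $\hat\mu_n$ divided by $n$, and let $\nu=r\mu$. Since $|\hat\mu_n|\le1$,
$$r|\hat\mu_n-\mu|\le|\hat\nu-\nu|+|\hat r-r|.$$
Replacing $\mathcal K$ by $\mathcal K^*$ changes each term on the right by at most $|\mathcal K\triangle\mathcal K^*|/n$. What remains are the empirical deviations of
$$\mathbf 1\{D\ge\beta,\ t\in\mathcal O\}X(t)\quad\text{and}\quad\mathbf 1\{D\ge\beta,\ t\in\mathcal O\},$$
indexed by $t$. These have total variation in $t$ at most $A+2m$, so each is a difference of two bounded families that are nondecreasing in $t$. Such a family has bracketing numbers $O(\varepsilon^{-2})$, as one sees by dividing the range of its mean into steps of size $\varepsilon^2$. Now (F2) applies. ∎

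For the next three lemmas let $P\in\mathcal P$, $U_t=F_t(X(t))$ and $V_t=\psi(U_t)$.

**Lemma 2.** *Every $F_t$ is continuous, so $U_t$ is uniform. Moreover,*
$$|U_t-U_s|\le\omega(|t-s|),\qquad\text{where }\ \omega(v)=\frac{4AL}{\log(1+1/(4v))}.$$

**Proof.** Let $\mathcal E=\{X(s)\in[y,y+\varepsilon]\}$ have probability $p$, and let $(X',\mathcal E')$ be an independent copy of $(X,\mathcal E)$. On $\mathcal E$, the value $X(t)$ lies in a fixed interval that splits into at most $2+2A|t-s|/\varepsilon$ pieces of length at most $\varepsilon$. By the Cauchy–Schwarz inequality,
$$\mathbb P(\mathcal E,\ \mathcal E',\ |X(t)-X'(t)|\le\varepsilon)\ge\frac{p^2}{2+2A|t-s|/\varepsilon}.$$
Integrate over $t$. Applying H2 conditionally on $X'$ bounds the left side by $2L\varepsilon p$. The right side gives at least $p^2\frac{\varepsilon}{2A}\log(1+\frac A{2\varepsilon})$. Therefore
$$p\le\frac{4AL}{\log(1+A/(2\varepsilon))},$$
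and $F_s$ is continuous. By H1, $U_t\le F_s(X(s)+2A|t-s|)$. Taking $\varepsilon=2A|t-s|$ gives $U_t\le U_s+\omega(|t-s|)$, and we may exchange $s$ and $t$. ∎

The second part of the next lemma is a crossing estimate in the spirit of Rice's formula.

**Lemma 3.**

(a) *There is a constant $C_0$ such that $\mathbb P(|V_t-\beta|\le y)\le C_0y$ for all $t$ and all $y>0$.*

(b) *The number $N$ of strict sign changes of $t\mapsto V_t-\beta$ satisfies $EN\le8AL$.*

**Proof.** (a) Since $D>0$ almost surely, $\beta>0$. For both depths, $V_t\le\frac12$ and $\mathbb P(V_t\ge\frac12-y)\le\sqrt{2y}$.

Let $s>\frac12-\beta$. On $\{D\ge\beta\}$, the times with $V_t\ge\frac12-2s$ carry at least half of the weight in $D$. Since $X$ and $\mathcal O$ are independent, Markov's inequality gives $1-\alpha\le4\sqrt s$. Hence $\beta\le\frac12-(1-\alpha)^2/16$.

The density of $V_t$ is bounded by a constant on $[0,\frac12-(1-\alpha)^2/32]$. This proves the claim for $y\le(1-\alpha)^2/32$. For larger $y$ it is trivial after increasing $C_0$.

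(b) Fix $u\in(0,1)$. By H1 the quantile curve $y_u(t)=\inf\{y:F_t(y)\ge u\}$ is $A$-Lipschitz. Whenever $U_t\ne u$, the function $Z=X-y_u$ has the same strict sign at $t$ as $U_t-u$.

Take a grid of mesh $1/k$ with an independent uniform shift. Let $N_k$ count the adjacent grid points $t,t+1/k$ with $Z(t)Z(t+1/k)\le0$. Each such pair has $|Z(t)|\le2A/k$. By H2,
$$EN_k\le k\int_0^1\mathbb P(|Z(t)|\le2A/k)\,dt\le4AL.$$
The number of strict sign changes of $Z$ is at most $\liminf_kN_k$. By Fatou's lemma its mean is at most $4AL$.

Finally, choose $u<1/2$ with $\psi(u)=\beta$. Each sign change of $V-\beta$ is a sign change of $U-u$ or of $U-(1-u)$. ∎

**Lemma 4** (Anti-concentration). *Under the assumption of Theorem 1(ii),*
$$\mathbb P(|D-\beta|\le\varepsilon)\le CG\sqrt\varepsilon.$$

**Proof.** Condition on all endpoints other than $b$. This does not change the law of $X$, and $b$ remains independent of $X$. Put
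$$T(s)=\int_0^s(V_t-\beta)\phi(q(t))\,dt.$$
Then $\int_{\mathcal O}(V_t-\beta)\phi(q(t))\,dt=T(b)-T_0$, where $T_0$ does not depend on $b$. Let $\mathcal E_s=\{|T(s)-T_0|\le\phi_1\varepsilon\}$, and let $p(s)$ be its conditional probability. The event $|D-\beta|\le\varepsilon$ implies $\mathcal E_b$.

By Lemma 2, $V$ is continuous. Thus $[0,1]$ splits into $N+1$ intervals on which $T$ is monotone, and
$$\int_0^1\mathbf 1_{\mathcal E_s}\,|V_s-\beta|\,\phi(q(s))\,ds\le2\phi_1\varepsilon(N+1).$$
Lemma 3(a) with $y=p(s)/(2C_0)$ gives $E[\mathbf 1_{\mathcal E_s}|V_s-\beta|]\ge p(s)^2/(4C_0)$. Taking expectations and using Lemma 3(b),
$$\int_0^1p(s)^2\phi(q(s))\,ds\le C\varepsilon.\tag{A.1}$$
By the Cauchy–Schwarz inequality, the conditional probability of $\mathcal E_b$ is $\int p\,g_b\le C\sqrt\varepsilon\,\|g_b\|_2$. Averaging over the other endpoints completes the proof. ∎

We now turn to the models of Section 4. Put $I'=[\alpha/4,(3+\alpha)/4]$, which contains $I$. The derivative $\psi'$ is bounded below on compact subsets of $[0,\frac12)$. Hence there is $c_1>0$ such that, for all small $\theta>0$ and with $\sigma=c_1\theta$,
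$$\psi\big((\tfrac12-\theta)v\big)+2\sigma\le\Psi(v)\le\psi\big((\tfrac12+\theta)v\big)-2\sigma\qquad(v\in I').\tag{A.2}$$
From now on $\theta=M\delta$, where the constant $M$ is large enough that $\sigma\ge2C_1\delta$ and $\mathbb P(\Delta\le\sigma)\ge3/4$. The second requirement can be met by Lemma 1. We then choose $n_0$ large enough that $\theta$ is small.

**Lemma 5.** *Suppose the tie mass is at least $\pi$. Then there are $z\in[\alpha-\eta,\alpha]$ and events $\mathcal E^\pm$ determined by $(W,\mathcal O)$ such that*
$$\mathbb P(\mathcal E^-)\ge\alpha+\pi/2,\qquad D^-<\beta_0-\sigma\ \text{ on }\mathcal E^-,$$
$$\mathbb P(\mathcal E^+)\ge1-\alpha+\pi/2,\qquad D^+>\beta_0+\sigma\ \text{ on }\mathcal E^+.$$

**Proof.** Let $\chi$ be continuous and nonincreasing, equal to $1$ on $(-\infty,-2]$, to $\frac12$ on $[-1,1]$ and to $0$ on $[2,\infty)$. For moving paths put $\xi=\chi((D^0-\beta_0)/(C_1\delta))$. For static paths put $\xi=\mathbf 1\{W<z\}$.

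The mean $E\xi$ is continuous in $z$ and lies in $[z,z+\eta]$. Therefore some $z\in[\alpha-\eta,\alpha]$ gives $E\xi=\alpha$. Take $\mathcal E^-=\{\xi>0\}$ and $\mathcal E^+=\{\xi<1\}$. The probability bounds follow from $\mathbb P(\xi=\frac12)\ge\pi$.

A moving path in $\mathcal E^-$ has $D^0<\beta_0+\sigma$, so $D^-<\beta_0-\sigma$ by (A.2). Moving paths in $\mathcal E^+$ are treated in the same way.

A static path with $W<z$ has $D^-\le\psi((\frac12-\theta)z)\le\beta_0-2\sigma$. For a static path with $W>z+\eta$, put $v=(\frac12+\theta)(z+\eta)$. For small $\theta$ we have $(\frac12+\theta)W\in[v,1-v]$, so $D^+\ge\psi(v)\ge\beta_0+2\sigma$. ∎

We use this value of $z$ below.

**Lemma 6.** *If the tie mass is at least $\pi$, then $R_n^*(Q)\ge c\pi$.*

**Proof.** For $v\in[0,1]$, the point $(\frac12+\theta)v$ lies between $(\frac12-\theta)v$ and $1-(\frac12-\theta)v$. Hence $D^-\le D^+$ always.

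Let $\beta$ and $J$ be those of $P_\theta$, and put $j^\pm=EJ(D^\pm)$. A weighted average of $j^-$ and $j^+$ equals $1-\alpha$, so $j^-\le1-\alpha\le j^+$. If $\beta\ge\beta_0$, then $j^-\le1-\mathbb P(\mathcal E^-)$. Otherwise $j^+\ge\mathbb P(\mathcal E^+)$. In both cases $j^+-j^-\ge\pi/2$.

Since $Y\ge\frac12$,
$$\begin{aligned}r(t)\mu(t)&=E\big[\mathbf 1\{t\in\mathcal O\}Y(t)\big((\tfrac12+\theta)J(D^+)-(\tfrac12-\theta)J(D^-)\big)\big]\\&\ge\tfrac14E\big[\mathbf 1\{t\in\mathcal O\}\big(J(D^+)-J(D^-)\big)\big].\end{aligned}$$
Integrating over $t$ shows that $r(t_0)\mu(t_0)\ge\ell\pi/8$ for some $t_0$.

The law $P_{-\theta}$ is that of $-X$. It has the same $r$ and the opposite $\mu$. The two models differ only in the law of the signs, so by (F3) the densities $p,p'$ of the two samples satisfy
$$\int\min\{p,p'\}\ge\tfrac12(1-4\theta^2)^n\ge\tfrac12e^{-8M^2}.$$
By the triangle inequality at $t_0$, the two risks of any estimator sum to at least $(\ell\pi/8)e^{-8M^2}$. ∎

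To compute tie masses, put $f(s)=\Psi(z+\eta\Lambda(s))-\beta_0$. This function is $1$-periodic and $2\eta$-Lipschitz, has mean zero, and satisfies $|f|\le\eta$. For moving paths,
$$|D^0-\beta_0|\le C\Big|\int_{\mathcal O}f(\Theta+\tau(t))\,\phi(q(t))\,dt\Big|.\tag{A.3}$$

**Proof of Theorem 1.** Part (ii) follows from Lemmas 1 and 4, since $G\ge1$.

For (i), Model 1 satisfies (4.1). The substitution $s=\tau(t)$ shows that each component of $\mathcal O$ contributes at most $2\phi_1\eta^2\le C\delta$ to the integral in (A.3). The tie mass is therefore $\eta_0\sqrt\delta$, and Lemma 6 applies.

For (iii), Model 2 satisfies (4.1) when $\eta_0\le\ell/2$. Every window covers exactly one period, so the integral in (A.3) vanishes. The tie mass is $\eta_0$, and Lemma 6 applies again. ∎

### A.2 Proof of Theorem 2

Let $\Gamma(y)=\int_0^1\min\{1,y/v\}\,dv$. This function is concave and nondecreasing, and it equals $y\log(e/y)$ for $y\le1$.

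**Upper bound.** If $h\le\delta$, then $\rho_{n,h}=1$ and the loss is at most $2$. Assume $h>\delta$. Lemma 4 with $G=h^{-1/2}$ gives
$$\mathbb P(|D-\beta|\le\varepsilon)\le C\sqrt{\varepsilon/h}.\tag{A.4}$$

We need a second bound. By Lemma 2, $|V_s-V_1|\le2\omega(h)$ for $s\in[1-h,1]$. Suppose that $|V_1-\beta|>4\omega(h)$. Then the function $T$ of Lemma 4 is monotone on this interval, with $|T'|\ge\phi_0|V_1-\beta|/2$. Consequently,
$$\mathbb P(|D-\beta|\le\varepsilon\mid X,a)\le\min\Big\{1,\frac{C\varepsilon}{h|V_1-\beta|}\Big\}.$$
By Lemma 3(a), the excluded event has probability at most $C\omega(h)$, and
$$E\min\Big\{1,\frac y{|V_1-\beta|}\Big\}=\int_0^1\mathbb P(|V_1-\beta|<y/v)\,dv\le\Gamma(C_0y).$$
Therefore
$$\mathbb P(|D-\beta|\le\varepsilon)\le C\big(\Gamma(\varepsilon/h)+\omega(h)\big).\tag{A.5}$$

Apply Lemma 1 with $\kappa$ equal to the minimum of the bounds in (A.4) and (A.5). Since $\delta\le x$,
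$$R_n(Q_h)\le C\min\{\sqrt x,\ \Gamma(x)+\omega(h)\}.$$
If $h\le n^{-1/4}$, then $\omega(h)\le C/\log n$. If $h>n^{-1/4}$, then $\sqrt x\le n^{-1/8}\le C/\log n$. In both cases $R_n(Q_h)\le C\rho_{n,h}$.

**Tie mass of Model 3.** We first check (4.1), taking $\eta_0\le1/16$ and $n\ge16$. On the two end intervals, $\gamma'=0$ and $2\gamma\tau'=\frac12$. On $(h,1-h)$ we have $\gamma\le\frac3{16}$, $\tau'\le2$ and $|\gamma'|\le\frac14$. Also,
$$\int_0^1\frac\eta\gamma\,dt\le\frac12+8\eta\log\Big(1+\frac1{32\eta\bar h}\Big)\le\frac12+8\eta\log\frac1\eta+4\eta\log n.$$
This is at most $1$ for small $\eta_0$, because $\eta\le\eta_0/\log n$.

On $[h,1-h]$ the weight is constant and $\tau$ increases linearly by exactly $1$. This interval contributes zero to (A.3).

On each end interval, $f(\Theta+\tau(t))$ agrees with a mean-zero function of period $16\eta\bar h$. It therefore has a primitive bounded by $16\eta^2\bar h$. Since $q$ is monotone there, the total variation of $\phi(q)$ is at most the Lipschitz constant of $\phi$. Integration by parts gives
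$$|D^0-\beta_0|\le C\eta^2\bar h\le Cx\bar h=C\delta$$
for every moving path. The tie mass is thus $\eta_0\min\{\sqrt x,1/\log n\}$.

**Tie mass of Model 4.** Assume $x\ge4\sqrt\delta$. We have $c\le\tau'\le C$, so (4.1) holds for small $\eta_0$.

Put $\zeta=\tau(b)-\tau(a)-1$. Choose a zero $s_0$ of $f$, and let $Z=\operatorname{dist}(\Theta+\tau(a),s_0+\mathbb Z)$. Then $Z$ is uniform on $[0,\frac12]$ and independent of $(a,b)$. Substituting $s=\tau(t)$ in (A.3) and removing one full period,
$$|D^0-\beta_0|\le C\Big|\int_{\tau(a)}^{\tau(a)+\zeta}f(\Theta+s)\,ds\Big|\le C|\zeta|(Z+|\zeta|).$$

If $h=0$, then $\zeta=0$. If $h>0$ and $|a-h/2|\le ch$ with $c$ small, then $\zeta$ vanishes at some $b^*\in[1-\frac{3h}4,1-\frac h4]$, and $|\zeta|\le C|b-b^*|$. In both cases,
$$\mathbb P(|\zeta|\le\varepsilon)\ge c\min\{1,\varepsilon/h\}.$$

On the event $\{Z\ge x/4,\ |\zeta|\le\delta/Z\}$ we have $|\zeta|\le\sqrt\delta$, and hence $|D^0-\beta_0|\le C\delta$. Since $\delta/h\ge x$, the tie mass is at least
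$$c\int_{x/4}^{1/2}\min\{1,x/v\}\,dv\ge\frac{cx}4\log\frac2x\ge c'\,\Gamma(x).$$

**Lower bound.** We always have $\rho_{n,h}\le\min\{\sqrt x,1/\log n\}+\Gamma(x)$. If $x<4\sqrt\delta$, the second term is at most a constant times the first. Hence Model 3 or Model 4 always has tie mass at least $c\rho_{n,h}$. Lemma 6 completes the proof. ∎

**Remark** (The identity weight). The choice $\phi(s)=s$ is excluded by the condition $\phi_0>0$. The threshold $h\sqrt n\to\infty$ and the first and last regimes of Theorem 2 still hold for it.

Indeed, $\int_{\mathcal O}\phi(q)\ge\frac12$ under $Q_h$. So Lemmas 1, 5 and 6, inequality (A.1) and Model 3 are unaffected. Given $a$, (A.1) bounds the probability of $\{|D-\beta|\le\varepsilon,\ q(b)\ge q(a)\}$ by $C\sqrt{\varepsilon/(hq(a))}$. This is integrable because $q(a)$ is uniform. Reversing time covers the case $q(a)\ge q(b)$, so (A.4) holds. Thus
$$c\min\{\sqrt x,1/\log n\}\le R_n^*(Q_h)\le R_n(Q_h)\le C\sqrt x.$$
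We do not claim the two middle regimes for this weight.

### A.3 Proof of Theorem 3

**Lemma 7.** *Let $Q=Q_h$, and suppose the tie mass is at least $\pi\ge c\sqrt\delta$. Then under the symmetric law $P_0$, the event $\hat\mu_n(\frac12)\ge\pi/8$ has probability at least a positive constant.*

**Proof.** We first work under $P_\theta$, on the event $\Delta\le\sigma$, which has probability at least $3/4$. Let $\hat\beta=\min_{i\in\mathcal K}\hat D_i$. All $O_P$ terms below are uniform in $h$ and in the model.

*Step 1: the retained signs are unbalanced.* If $\hat\beta\ge\beta_0$, then by Lemma 5 no negative curve in $\mathcal E^-$ is retained. At most $\frac n2(1-\alpha-\frac\pi2)+O_P(\sqrt n)$ negative curves are then retained.

If $\hat\beta<\beta_0$, then every positive curve in $\mathcal E^+$ is retained. There are at least $\frac n2(1-\alpha+\frac\pi2)-O_P(\sqrt n)$ of these.

Since $|\mathcal K|=n(1-\alpha)+O(1)$, both cases give
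$$\sum_{i\in\mathcal K}S_i\ge\frac{n\pi}2-O_P(\sqrt n).\tag{A.6}$$

*Step 2: comparison with a selection that ignores the signs.* We claim that, outside an event of probability tending to zero,
$$S_i\mathbf 1\{i\in\mathcal K\}\ge S_i\mathbf 1\{D_i^0\ge\hat\beta\}\qquad\text{for all }i.\tag{A.7}$$
If $W_i$ takes its values in $I'$, then (A.2) gives $S_i(\hat D_i-D_i^0)\ge\sigma$, and (A.7) follows.

It remains to treat static paths outside $I'$. Since $I\subset[\frac\alpha2,\frac{1+\alpha}2]$,
$$\mathbb P\big(D^0<\Psi(\tfrac\alpha2)\big)=\tfrac\alpha2,\qquad\mathbb P\big(D^0>\Psi(\tfrac{1+\alpha}2)\big)=\tfrac{1-\alpha}2.$$
Also $\max_i|\hat D_i-D_i^0|\le2\theta+\sigma\to0$. Hence $\hat\beta\in[\Psi(\frac\alpha3),\Psi(\frac{2+\alpha}3)]$ outside an event of vanishing probability. For large $n$, the two indicators in (A.7) then agree for every static path outside $I'$.

*Step 3: the estimator under $P_\theta$.* Put $\tilde Y_i=Y_i(\frac12)-\frac12\in[0,\frac12]$. By (A.6) and (A.7),
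$$\sum_{i\in\mathcal K}X_i(\tfrac12)\ge\frac{n\pi}4-O_P(\sqrt n)-\sup_y\Big|\sum_{i=1}^nS_i\tilde Y_i\mathbf 1\{D_i^0\ge y\}\Big|.$$
Condition on all $(W_i,\mathcal O_i)$ and order the indices by $D_i^0$. The signs are independent with mean $2M\delta$, so Kolmogorov's maximal inequality shows that the supremum is $O_P(\sqrt n)$.

Every curve is observed at $\frac12$, and $n\pi\ge cn^{3/4}$. For $n\ge n_0$, the event $\mathcal E=\{\hat\mu_n(\frac12)\ge\pi/8\}$ therefore has probability at least $\frac12$ under $P_\theta$.

*Step 4: change of measure.* The likelihood ratio of the sample under $P_\theta$ with respect to $P_0$ is $\prod_i(1+2\theta S_i)$. Its second moment under $P_0$ is $(1+4\theta^2)^n\le e^{4M^2}$. By the Cauchy–Schwarz inequality, $\mathcal E$ has probability at least $\frac14e^{-4M^2}$ under $P_0$. ∎

**Proof of Theorem 3.** (i) The upper bound follows from Theorem 2, because $r(\frac12)=1-\alpha$. For the lower bound, Section A.2 supplies a model with tie mass at least $c\rho_{n,h}$, and $\rho_{n,h}\ge c\sqrt\delta$. Its law $P_0$ is symmetric about $0$, so Lemma 7 applies.

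(ii) Take Model 4 with $h=0$. Then $\tau(t)=t$, and every moving path has $D^0=\beta_0$. The tie mass is $\eta_0$, and the choice in Lemma 5 is $z=\alpha-\eta_0/2$. Thus $P_0$ does not depend on $n$, and its threshold is $\beta=\beta_0$.

Lemma 7 gives the first probability bound. Applying it to the reflected sample gives the second. Strong consistency for $h>0$ follows from Theorem 1(ii).

Finally, suppose that one keeps the curves with $\hat D_i\ge\beta_0$ instead. Under $P_\theta$, on $\{\Delta\le\sigma\}$, these are exactly the positive moving curves and the static curves with $W>z+\eta_0$. Their values at $\frac12$ sum to at least $n\eta_0/4-O_P(\sqrt n)$. Step 4 then shows that this version is also inconsistent under $P_0$. ∎
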